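# Trajectory Concentrability Costs Only a Logarithm in Adversarial Preference-based Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Preference-based Policy Optimization (APPO; Kang & Oh, 2025) obtains conservatism from an $\ell_1$ penalty on trajectory pairs. Its guarantee asks for a penalty weight above the trajectory concentrability $C_{\rm TR}$. We ask how large the weight has to be. Let $H$ be the horizon, $C_{\rm ST}$ the step-wise concentrability, and $L=1+2\log(C_{\rm TR}/C_{\rm ST})$. We prove that a weight of order $C_{\rm ST}\min\{\sqrt H,L\}$ is sufficient and, in the worst case, necessary. The main tool is a horizon-free change of trajectory measure in which $C_{\rm TR}$ appears only through its logarithm. A smoothed version of APPO then attains the minimax sub-optimality

$$\Theta\Big(\sqrt{C_{\rm ST}\min\{H,L\}\log|\mathcal R|/M}+\alpha\,C_{\rm ST}\min\{\sqrt H,L\}\Big),$$

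truncated at a constant. Here $\mathcal R$ is the reward class, $M$ is the number of comparisons, an $\alpha$ fraction of them may be corrupted, and unlabeled trajectories are plentiful.

## 1 Introduction

Offline preference-based reinforcement learning (PbRL) learns a policy from comparisons between logged trajectories. The comparisons control the error of a learned return on the reference policy's trajectories. To optimize a policy, one must transfer this control to a different trajectory distribution.

Two prices for the transfer are known. One is the trajectory concentrability $C_{\rm TR}$ (Zhan et al., 2024), which can be exponential in the number of decisions on which the policies differ. The other is the step-wise concentrability $C_{\rm ST}$ times a power of the horizon (Jia et al., 2025; Ren & Xie, 2026), which is charged even when the policies rarely differ.

In APPO, this price is a parameter of the algorithm. The critic pays $\lambda$ times a trajectory-pair $\ell_1$ loss for departing from the estimated reward. Kang & Oh (2025) take $\lambda>C_{\rm TR}$, and their label complexity grows as $\lambda^2$. The step-wise inequalities do not identify the smallest valid $\lambda$, because they need a second moment and the penalty controls only a first moment.

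We determine this threshold up to absolute constants. Our contributions are as follows.

- **Change of measure.** The factor $C_{\rm TR}$ in the trajectory-pair change of measure can be replaced by $5C_{\rm ST}L$. This holds at every horizon and for every moment of order at most two.
- **Penalty threshold.** APPO works unchanged with $\lambda=5C_{\rm ST}\min\{\sqrt H,L\}$. With a weight smaller by an absolute factor, it can fail even when given the true reward.
- **Minimax rate.** We smooth the penalty and prove upper and lower bounds that match jointly in both coefficients, the horizon, the class size, the number of labels and the corruption level. In particular, the logarithm of $C_{\rm TR}$ cannot be removed from horizon-free bounds.

### 1.1 Related Work

**Provable Offline PbRL.** Zhan et al. (2024) obtain label complexity linear in $C_{\rm TR}$ and show that this is necessary when rewards are arbitrary functions of the trajectory. APPO builds on the adversarial actor-critic of Cheng et al. (2022), and its bound is quadratic in $C_{\rm TR}$. Its setting has additive rewards and a Markov reference policy, so that lower bound does not apply. Kang & Oh (2026) give a value-based successor with an $\epsilon^{-2}$ rate.

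**Change of Trajectory Measure.** Jia et al. (2025, Lemma 3) discovered that second moments of additive returns transfer with factor $O(H^3C_{\rm ST})$. They left the removal of horizon factors to future work. Ren & Xie (2026) obtain the sharp worst-case horizon dependence for outcome labels, and their preference bound contains a term of order $\sqrt{HC_{\rm ST}/M}$. We do not claim that branch of our statistical rate as new. To our knowledge, the logarithmic branch and the sharp first-moment bounds are new.

**Corruption-Robust Offline RL.** Ye et al. (2023) treat general function classes with observed rewards. Mandal et al. (2024) treat corrupted preferences in linear MDPs. Our result covers preferences with arbitrary finite reward classes.

**Techniques.** We use martingale Carleson embedding (see Garsia, 1973), the representation of negative definite functions (Schoenberg, 1938), and estimation by pairwise tests (Baraud et al., 2017). Lemma A.3 adapts to occupancy measures the imaginary Riesz product that Halász (1981) used in discrepancy theory.

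## 2 Preliminaries

**Markov Decision Processes.** The MDP has finite spaces $\mathcal S$ and $\mathcal A$, horizon $H$, a fixed initial state and transitions $P^\star$. No bound depends on $|\mathcal S|$. Policies, including the reference policy $\mu$, are Markov and may be randomized. We write $d^\pi(\tau)$ for the trajectory law and $d_h^\pi(s)$, $d_h^\pi(s,a)$ for its marginals.

A reward $g=(g_h)_{h\le H}$ has return $g(\tau)=\sum_hg_h(s_h,a_h)$, value $V_g^\pi=\mathbb E_\pi g(\tau)$ and action-value function $Q^\pi_g$. Set

$$G(\pi,g)=V^\pi_g-V^\mu_g,\qquad \Delta g=g(\tau^1)-g(\tau^0).$$

**Offline Preference-based Reinforcement Learning.** The dataset $\mathcal D_{\rm pref}$ contains $M$ i.i.d. triples $(\tau^0,\tau^1,y)$. The two trajectories are independent draws from $\mu$, and $\mathbb P(y=1\mid\tau^0,\tau^1)=\Phi(\Delta r^\star)$. The link $\Phi$ is known and increasing, with $\kappa=1/\inf_{|x|\le2R}\Phi'(x)<\infty$, where $R$ bounds the returns.

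An adversary may inspect these triples and replace at most $\alpha M$ of them. The original setting is $\alpha=0$. An independent, clean dataset $\mathcal D_{\rm traj}$ contains $N$ unlabeled pairs.

**General Function Approximation.** The learner has finite classes $\mathcal R$ of rewards, $\mathcal F$ of action-value functions and $\mathcal P$ of one-step transition kernels. Members of $\mathcal R$ and $\mathcal F$ are $H$-tuples, so our $\log|\mathcal R|$ corresponds to $H\log|\mathcal R|$ in Kang & Oh (2025).

**Additional Notations.** For $1\le C\le D\le\infty$, a policy $\pi$ is *$(C,D)$-covered* if

$$d_h^\pi(s,a)\le C\,d_h^\mu(s,a)\quad\text{and}\quad d^\pi(\tau)\le D\,d^\mu(\tau)\qquad\text{for all }h,s,a,\tau.$$

The smallest valid choices are $C_{\rm ST}$ and $C_{\rm TR}$. Define

$$L=1+2\log(D/C),\qquad B=C\min\{H,L\},\qquad \Lambda=C\min\{\sqrt H,L\}.$$

The notation $\mathbb E_{\pi,\mu}$ means that $\tau^1\sim\pi$ and $\tau^0\sim\mu$ independently. The letter $c$ denotes positive absolute constants. We fix $\delta\in(0,1/2]$ and put $\iota=\log(2|\mathcal R|/\delta)$.

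## 3 Algorithm

### 3.1 The Game with a Smoothed Penalty

For $\beta\ge0$, let

$$\psi_\beta(x)=\sqrt{\beta^2+x^2}-\beta,\qquad \mathcal E_\beta(g)=\mathbb E_{\mu,\mu}\,\psi_\beta(\Delta g).$$

This is the pseudo-Huber loss, and $\mathcal E_0$ is the trajectory-pair $\ell_1$ loss.

As in APPO, a critic $f$ and a policy $\pi$ induce the reward $r^\pi_{f,h}=f_h-P_h^\star(f_{h+1}\circ\pi_{h+1})$. Here $f_h\circ\pi_h(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}f_h(s,a)$ and $f_{H+1}=0$. Then $f$ is the action-value function of $\pi$ under $r_f^\pi$. Given a reward estimate $\hat r$, the critic's objective is

$$\mathcal L(\pi,f)=\sum_h\mathbb E_\mu\big[f_h\circ\pi_h(s_h)-f_h(s_h,a_h)\big]+\lambda\,\mathcal E_\beta(r_f^\pi-\hat r).\tag{1}$$

By the performance difference lemma, the sum equals $G(\pi,r_f^\pi)$.

> **Algorithm 1: APPO with smoothing parameter $\beta$**
>
> 1. **Input:** $\lambda,\beta,T$. Let $\pi^1$ be uniform and $\eta=\sqrt{2\log|\mathcal A|/(R^2T)}$.
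> 2. Estimate $\hat r\in\mathcal R$ from $\mathcal D_{\rm pref}$.
> 3. Fit each $\hat P_h\in\mathcal P$ by maximum likelihood on half of $\mathcal D_{\rm traj}$. Let $\hat{\mathcal L}$ be (1) with $\hat P$ in place of $P^\star$ and with averages over the other half.
> 4. For $t=1,\dots,T$, choose $f^t\in\arg\min_{f\in\mathcal F}\hat{\mathcal L}(\pi^t,f)$ and set $\pi_h^{t+1}(a|s)\propto\pi_h^t(a|s)e^{\eta f_h^t(s,a)}$.
> 5. Return the mixture $\hat\pi$ that follows a uniformly chosen $\pi^t$ for the whole episode.

With $\beta=0$ and the maximum likelihood reward, this is the algorithm analyzed by Kang & Oh (2025).

### 3.2 Reward Estimation under Corruption

For $\beta>0$, define

$$S(r,r')=\frac1M\sum_{\mathcal D_{\rm pref}}\psi_\beta'(\Delta r-\Delta r')\Big(\frac{\Phi(\Delta r)+\Phi(\Delta r')}2-y\Big),\qquad \hat r\in\arg\min_{r\in\mathcal R}\max_{r'\in\mathcal R}S(r,r').\tag{2}$$

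Each summand lies in $[-1,1]$, which limits the influence of any one comparison.

**Remark on Computational Complexity.** Smoothing changes one scalar function in the critic loss. Solving (2) by enumeration takes $O(M|\mathcal R|^2)$ return evaluations. It is needed only when $\alpha>0$.

## 4 Theoretical Analysis

Our first result involves no function class.

**Theorem 4.1 (Change of measure).** *Let $\pi$ be $(C,D)$-covered and let $g$ be any reward.*

*(a) If $\psi(x)=|x|^p$ with $0<p\le2$, or $\psi=\psi_\beta$, then*

$$\mathbb E_{\pi,\mu}\,\psi(\Delta g)\le5B\;\mathbb E_{\mu,\mu}\,\psi(\Delta g).$$

*(b) For every $\lambda\ge5\Lambda$ and $\beta\ge0$,*

$$|G(\pi,g)|\le\lambda\,\mathcal E_\beta(g)+5B\beta/\lambda.$$

For learning, we use the assumptions of APPO, relaxed to allow signed returns and approximate value functions.

**Assumption 1 (Reward realizability).** $r^\star\in\mathcal R$, and $|r(\tau)|\le R$ for all $r\in\mathcal R$ and all feasible $\tau$.

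**Assumption 2 (Transition realizability).** $P_h^\star\in\mathcal P$ for every $h$.

**Assumption 3 (Value function class).** Members of $\mathcal F$ take values in $[-R,R]$. For every policy $\pi$ and $r\in\mathcal R$, some $f\in\mathcal F$ has $\|f-Q_r^\pi\|_\infty\le\epsilon_{\mathcal F}$.

**Assumption 4 (Concentrability).** The comparator $\pi^\star$ is $(C,D)$-covered.

Write $\mathrm{SubOpt}=V_{r^\star}^{\pi^\star}-V_{r^\star}^{\hat\pi}$. The errors that do not involve labels are

$$\epsilon_T=RH\sqrt{\frac{2\log|\mathcal A|}T},\qquad \epsilon_N=c(1+\lambda)H\Big(R\sqrt{\frac{T\log(2|\mathcal F|)+\log(H|\mathcal P|/\delta)}N}+\epsilon_{\mathcal F}\Big).$$

**Theorem 4.2 (Upper bounds).** *Under Assumptions 1–4, each of the following holds with probability at least $1-\delta$.*

*(a) If $\alpha=0$, the original APPO with any $\lambda\ge5\Lambda$ satisfies*

$$\mathrm{SubOpt}\le c\kappa\lambda\sqrt{\iota/M}+\epsilon_T+\epsilon_N.$$

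*(b) Algorithm 1 with $\lambda=5\Lambda$, $\beta=\lambda\kappa\sqrt{\iota/(BM)}$ and estimator (2) satisfies*

$$\mathrm{SubOpt}\le c\kappa\Big(\sqrt{B\iota/M}+\Lambda\alpha\Big)+\epsilon_T+\epsilon_N.$$

*The algorithm need not know $\alpha$. If $\alpha=0$, maximum likelihood may replace (2).*

**Theorem 4.3 (Lower bounds).** *Let $4\le C\le D$, $H\ge2$ and $R=1$, and let $\Phi$ be logistic. In the instances below, $|\mathcal A|=2$ and every reward in $\mathcal R$ has a $(C,D)$-covered optimal policy.*

*(a) There is an instance on which Algorithm 1, even when given $\hat r=r^\star$, has*

$$\mathrm{SubOpt}\ge1/4-\epsilon_T-\epsilon_N$$

*with probability at least $1-\delta$. This holds for all $0\le\lambda\le\Lambda/576$, all $\beta\ge0$, and all classes satisfying Assumptions 2 and 3.*

*(b) For all integers $J,M\ge1$ and all $\alpha\in[0,1]$, there are $P^\star$, $\mu$ and $\mathcal R$ with $|\mathcal R|\le2^J$ and the following property. For every learner, even one that knows $P^\star$ and $\mu$, some $r^\star\in\mathcal R$ and some adversary force*

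$$\mathrm{SubOpt}\ge c\min\Big\{1,\ \sqrt{BJ/M}+\Lambda\alpha\Big\}$$

*with probability at least $1/7$.*

**Discussion on Theorems 4.2 and 4.3.** The two parts (a) place the penalty threshold at $\Theta(\Lambda)$. The two parts (b), with $\delta=1/8$, give the minimax rate in the labels. Indeed, $\epsilon_T+\epsilon_N$ can be made arbitrarily small with a fine grid $\mathcal F$ and enough iterations and unlabeled data.

The table lists the factor multiplying $\log|\mathcal R|/\epsilon^2$ in the number of clean labels, ignoring link constants.

| Analysis | Factor |
|---|---|
| Zhan et al. (2024) | $C_{\rm TR}$ |
| Kang & Oh (2025) | $C_{\rm TR}^2$ |
| Jia et al. (2025) | $H^3C_{\rm ST}$ |
| Ren & Xie (2026), preference term | $HC_{\rm ST}$ |
| Theorems 4.2(b) and 4.3(b) | $\Theta(C_{\rm ST}\min\{H,L\})$ |

Since $CL\le2D$, the last row never exceeds the others by more than a constant factor, and it can be far smaller. Suppose $C_{\rm ST}=O(1)$ and $\pi^\star$ departs from $\mu$ at most $k$ times per trajectory, with bounded action ratios. The times of departure may depend on the trajectory. The earlier factors can be exponential in $k$ or polynomial in $H$, whereas ours is $O(k)$.

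The reference policy must be Markov. Take $H=2$, one state per step, actions $\pm1$ and $g(\tau)=a_1+a_2$. Let the data be $(+,+)$ with probability $1/D$, and otherwise uniform on $\{(+,-),(-,+)\}$. The policy that plays $(+,+)$ has $C_{\rm ST}\le2$, yet $G(\pi,g)/\mathcal E_0(g)=D/2$.

Our tuning uses the bounds $C$ and $D$, and we do not claim optimality in $N$. The factor $\lambda$ in $\epsilon_N$ is absent from the bound of Kang & Oh (2025). Their argument also needs it, since the last display in the proof of their Lemma D.2 omits the multiplier of the penalty.

**Proof Sketch.** The central step is Theorem 4.1(a).

1. Under $\pi$, a convex potential of the largest likelihood ratio into the current state increases at each step by at least a weighted $\chi^2$ distance between the policies. The potential never exceeds $CL$, so it bounds the expected remaining disagreement from every state.
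2. Carleson embedding turns this bound into a second-moment inequality for $e^{i\omega g(\tau)}$.
3. Integrating over $\omega$ gives the moments of $\Delta g$.

The $\sqrt H$ branch comes from interpolating the two occupancy measures with an imaginary coefficient. The lower bounds use a corridor of length $k$, which $\pi^\star$ walks straight through and $\mu$ crosses with probability about $1/k$.

## A Detailed Proof of Theorem 4.1

Append a fixed terminal state $s_{H+1}$, and let $\mathcal H_h$ be generated by $(s_1,a_1,\dots,s_h)$. On the support of $\mu$, define

$$u_h=\frac{d_h^\pi(s,a)}{d_h^\mu(s,a)},\qquad v_h=\frac{d_h^\pi(s)}{d_h^\mu(s)},\qquad \rho_h=\frac{\pi_h(a|s)}{\mu_h(a|s)},\qquad q_h(s)=v_h(s)\,\mathbb E_{a\sim\mu_h(\cdot|s)}(\rho_h-1)^2.$$

Then $u_h=v_h\rho_h\le C$ and $v_h=\mathbb E_\mu[u_h\mid s_h]\le C$. At a state visited by $\pi$, coverage forces $\pi_h(\cdot|s)\ll\mu_h(\cdot|s)$, so $\mathbb E_\mu[\rho_h\mid s_h=s]=1$.

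### A.1 Remaining Disagreement

**Lemma A.1.** *For every $h$, almost surely under $\pi$,*

$$\mathbb E_\pi\Big[\sum_{j\ge h}q_j(s_j)\,\Big|\,\mathcal H_h\Big]\le B.$$

*Proof.* We have $q_h\le\mathbb E_\mu[u_h\rho_h\mid s_h]\le C$, which gives the bound $CH$. It remains to prove the bound $CL$ when $D<\infty$.

Let $m_h(s)$ be the maximum of $\prod_{j<h}\rho_j$ over prefixes that end in $s_h=s$ and have positive probability under $\pi$. This product is the ratio of the prefix's probabilities under $\pi$ and $\mu$. Almost surely under $\pi$,

$$v_h\le m_h\le D,\qquad m_{h+1}(s_{h+1})\ge m_h(s_h)\,\rho_h(s_h,a_h).\tag{3}$$

The first inequality follows by summing over prefixes, and the second by summing over completions of a prefix. For the third, append $(a_h,s_{h+1})$ to a maximizing prefix for $s_h$. This is allowed because both policies are Markov.

Define

$$\varphi(x)=\begin{cases}x^2,&0\le x\le C,\\ C^2+2Cx\log(x/C),&x\ge C,\end{cases}\qquad \Psi(x)=\varphi(x)/x,\quad\Psi(0)=0.$$

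Then $\varphi''(x)=2\min\{1,C/x\}$. Since $\varphi$ is convex and $\varphi(0)=0$, the function $\Psi$ is nondecreasing.

Fix a state visited by $\pi$ and drop the subscripts. Because $\varphi''$ is nonincreasing, Taylor's theorem gives

$$\varphi(m\rho)-\varphi(m)-m\varphi'(m)(\rho-1)\ \ge\ m(\rho-1)^2\min\Big\{m,\frac C{\max\{1,\rho\}}\Big\}\ \ge\ mv(\rho-1)^2.$$

The last step uses $v\le m$ and $v\max\{1,\rho\}=\max\{v,u\}\le C$.

Average over $a\sim\mu$ and divide by $m$. The linear term vanishes, and $\mathbb E_{a\sim\mu}\varphi(m\rho)/m=\mathbb E_{a\sim\pi}\Psi(m\rho)$. With (3), this yields

$$\mathbb E_\pi[\Psi(m_{h+1})\mid\mathcal H_h]\ge\Psi(m_h)+q_h.$$

Telescoping bounds the sum in the lemma by $\Psi(D)=C^2/D+2C\log(D/C)\le CL$. ∎

### A.2 Transfer at One Frequency

**Lemma A.2.** *For every $\omega\in\mathbb R$,*

$$\mathbb E_{\pi,\mu}[1-\cos(\omega\Delta g)]\le5B\,\mathbb E_{\mu,\mu}[1-\cos(\omega\Delta g)].$$

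*Proof.* Let $X=e^{i\omega g(\tau)}$ and $\sigma^2=\mathbb E_\mu|X-\mathbb E_\mu X|^2$. Put $\chi_h(s)=\mathbb E_\mu[e^{i\omega\sum_{j\ge h}g_j}\mid s_h=s]$, with $\chi_{H+1}=1$, and

$$\xi_h=e^{i\omega\sum_{j<h}g_j}\big(e^{i\omega g_h}\chi_{h+1}(s_{h+1})-\chi_h(s_h)\big).$$

Under $\mu$, these are martingale differences with sum $X-\mathbb E_\mu X$. The first factor has modulus one, so $|\xi_h|$ depends only on $(s_h,a_h,s_{h+1})$. Writing $\sigma_h^2(s)=\mathbb E_\mu[|\xi_h|^2\mid s_h=s]$, we get

$$\sum_h\mathbb E_\mu\sigma_h^2=\sigma^2,\qquad \sum_h\mathbb E_\pi|\xi_h|^2\le C\sigma^2.$$

Let $b_h=\mathbb E_\pi[\xi_h\mid\mathcal H_h]$. Orthogonality under $\pi$ gives

$$\mathbb E_\pi\Big|\sum_h(\xi_h-b_h)\Big|^2\le C\sigma^2.$$

Also $b_h=\mathbb E_\mu[(\rho_h-1)\xi_h\mid\mathcal H_h]$, so Cauchy–Schwarz gives $|b_h|\le\sqrt{q_h}\cdot\sigma_h/\sqrt{v_h}$. By Lemmas A.1 and D.1,

$$\mathbb E_\pi\Big(\sum_h|b_h|\Big)^2\le4B\sum_h\mathbb E_\pi\frac{\sigma_h^2}{v_h}\le4B\sigma^2.$$

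Since $C\le B$, the triangle inequality in $L^2$ gives $\mathbb E_\pi|X-\mathbb E_\mu X|^2\le9B\sigma^2$. By independence,

$$\mathbb E_{\pi,\mu}|X(\tau^1)-X(\tau^0)|^2\le(9B+1)\sigma^2\le10B\sigma^2=5B\,\mathbb E_{\mu,\mu}|X(\tau^1)-X(\tau^0)|^2.$$

Finally, $|X(\tau^1)-X(\tau^0)|^2=2-2\cos(\omega\Delta g)$. ∎

### A.3 A Bounded Signed Weight

**Lemma A.3.** *There is a real function $W(\tau)$ such that*

$$\mathbb E_\mu[W\mid s_h,a_h]=u_h-1\ \text{ for all }h,\qquad |W|\le C\sqrt{eH},\qquad \mathbb E_\mu W^2\le eB.$$

*Proof.* Let $z=i/(C\sqrt H)$ and

$$\Pi_h=\prod_{j\le h}\frac{1+z(u_j-1)}{1+z(v_j-1)},\qquad W=C\sqrt H\;\mathrm{Im}\,\Pi_H.$$

Each denominator has modulus at least one. Each numerator has squared modulus at most $1+1/H$. Hence $|\Pi_h|^2\le e$, which bounds $|W|$.

Since $\mathbb E_\mu[u_j\mid\mathcal H_j]=v_j$, the sequence $(\Pi_h)$ is a $\mu$-martingale with $\Pi_0=1$. Its increments have modulus at most $\sqrt e\,|z|\,|u_h-v_h|$. By Lemma A.1,

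$$\mathbb E_\mu W^2\le|z|^{-2}\,\mathbb E_\mu|\Pi_H-1|^2\le e\sum_h\mathbb E_\mu(u_h-v_h)^2=e\sum_h\mathbb E_\pi q_h\le eB.$$

The martingale property also gives $\mathbb E_\mu[\Pi_H\mid s_h,a_h]=\mathbb E_\mu[\Pi_h\mid s_h,a_h]$. Using $v_1=1$, regroup the product as

$$\Pi_h=\big(1+z(u_h-1)\big)\prod_{j<h}\frac{1+z(u_j-1)}{1+z(v_{j+1}-1)}.$$

The Markov property and the flow equation $d_{j+1}^\pi(s')=\sum_{s,a}d_j^\pi(s,a)P_j^\star(s'|s,a)$ imply

$$\mathbb E_\mu[u_j\mid s_{j+1},a_{j+1},\dots,s_H,a_H]=v_{j+1}.$$

Integrating out the factors in the order $j=1,\dots,h-1$ therefore leaves $1+z(u_h-1)$. Taking imaginary parts completes the proof. ∎

*Proof of Theorem 4.1.* **Part (a).** Averaging Lemma A.2 over $\omega\sim\mathcal N(0,2y)$ proves the inequality for $\psi(x)=1-e^{-yx^2}$. For $0<p<2$, there is $c_p>0$ such that

$$|x|^p=c_p\int_0^\infty(1-e^{-yx^2})\,y^{-1-p/2}\,dy.$$

The case $p=1$ also gives

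$$\psi_\beta(x)=c_1\int_0^\infty(1-e^{-yx^2})\,e^{-y\beta^2}y^{-3/2}\,dy.$$

Integrating over $y$ proves these cases. Letting $p\uparrow2$ proves the remaining one.

**Part (b).** For $|y|\le1$, Cauchy–Schwarz gives $|xy|+\beta\sqrt{1-y^2}\le\sqrt{x^2+\beta^2}$. Hence

$$|xy|\le\psi_\beta(x)+\beta y^2.\tag{4}$$

If $L\le\sqrt H$, then $\Lambda=B$. Jensen's inequality and part (a) give $\psi_\beta(G(\pi,g))\le5B\,\mathcal E_\beta(g)$. Apply (4) with $x=G(\pi,g)$ and $y=5B/\lambda$, and divide by $y$.

If $L>\sqrt H$, then $|W|\le\lambda$. Lemma A.3 gives $\mathbb E_\mu W=0$ and $G(\pi,g)=\mathbb E_{\mu,\mu}[W(\tau^1)\Delta g]$. Apply (4) with $x=\Delta g$ and $y=W(\tau^1)/\lambda$ to obtain $|G(\pi,g)|\le\lambda\mathcal E_\beta(g)+eB\beta/\lambda$. ∎

## B Detailed Proof of Theorem 4.2

### B.1 Reward Error

**Lemma B.1.** *With probability at least $1-\delta/2$, estimator (2) satisfies $\mathcal E_\beta(\hat r-r^\star)\le8\kappa\zeta$, where*

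$$\zeta=\frac{2\kappa\iota}{\beta M}+\frac{4\iota}{3M}+2\alpha.$$

*Proof.* Fix $r\in\mathcal R$. Let $x=\Delta r-\Delta r^\star$ and $U_r=\mathbb E_{\mu,\mu}[x\psi_\beta'(x)]$. Convexity gives $\mathcal E_\beta(r-r^\star)\le U_r$.

On clean data, a summand of $S(r,r^\star)$ has mean

$$\tfrac12\mathbb E\big[\psi_\beta'(x)\big(\Phi(\Delta r)-\Phi(\Delta r^\star)\big)\big]\ge U_r/(2\kappa).$$

Its second moment is at most $\mathbb E[x^2/(\beta^2+x^2)]\le U_r/\beta$. Corruption changes $S$ by at most $2\alpha$. Bernstein's inequality and a union bound therefore give, for all $r$,

$$S(r,r^\star)\ge\frac{U_r}{2\kappa}-\sqrt{\frac{2U_r\iota}{\beta M}}-\frac{4\iota}{3M}-2\alpha\ge\frac{U_r}{4\kappa}-\zeta.$$

Since $S$ is antisymmetric, $\max_{r'}S(r^\star,r')\le\zeta$. The choice of $\hat r$ then gives $S(\hat r,r^\star)\le\zeta$, so $U_{\hat r}\le8\kappa\zeta$. ∎

### B.2 Optimization Error

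**Lemma B.2.** *With probability at least $1-\delta/2$, for all $t\le T$ and $r\in\mathcal R$,*

$$\mathcal L(\pi^t,f^t)\le G(\pi^t,r)+\lambda\mathcal E_\beta(r-\hat r)+\epsilon_N.$$

*Proof.* The policy $\pi^t$ is determined by $f^1,\dots,f^{t-1}$. All pairs $(\pi^t,f)$ therefore lie in a fixed set of size at most $(2|\mathcal F|)^T$.

Conditionally on $\hat r$ and $\hat P$, the loss $\hat{\mathcal L}(\pi,f)$ is an average of i.i.d. terms bounded by $6(1+\lambda)RH$. Since $\psi_\beta$ is 1-Lipschitz, its mean differs from $\mathcal L(\pi,f)$ by at most

$$2\lambda R\sum_h\mathbb E_\mu\|\hat P_h(\cdot|s_h,a_h)-P_h^\star(\cdot|s_h,a_h)\|_1.$$

Hoeffding's inequality, a union bound and Lemma D.3 give $|\hat{\mathcal L}-\mathcal L|\le\epsilon_N/3$ on the whole set.

Choose $f\in\mathcal F$ within $\epsilon_{\mathcal F}$ of $Q_r^{\pi^t}$. Their population losses differ by at most $(2+4\lambda)H\epsilon_{\mathcal F}\le\epsilon_N/3$. Optimality of $f^t$ now gives $\mathcal L(\pi^t,f^t)\le\mathcal L(\pi^t,Q_r^{\pi^t})+\epsilon_N$. The reward induced by $Q_r^{\pi^t}$ is $r$, which proves the claim. ∎

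*Proof of Theorem 4.2.* We follow the decomposition of Kang & Oh (2025). Let $r^t=r_{f^t}^{\pi^t}$ and $\epsilon_r=\mathcal E_\beta(r^\star-\hat r)$. Then

$$G(\pi^\star,r^\star)=G(\pi^\star,r^\star-\hat r)+G(\pi^\star,\hat r-r^t)+G(\pi^t,r^t)+\big(V_{r^t}^{\pi^\star}-V_{r^t}^{\pi^t}\big).$$

By Theorem 4.1(b), the first three terms sum to at most $\lambda\epsilon_r+\mathcal L(\pi^t,f^t)+10B\beta/\lambda$. Apply Lemma B.2 with $r=r^\star$, average over $t$, and use Lemma D.2 on the last term. This gives

$$\mathrm{SubOpt}\le2\lambda\epsilon_r+10B\beta/\lambda+\epsilon_T+\epsilon_N.\tag{5}$$

For (a), we have $\beta=0$, and Lemma D.3 gives $\epsilon_r\le c\kappa\sqrt{\iota/M}$.

For (b), Lemma B.1 and the choice of $\beta$ bound the first two terms of (5) by

$$42\kappa\sqrt{B\iota/M}+22\kappa\lambda\iota/M+32\kappa\lambda\alpha.$$

If $B\iota\le M$, the middle term is absorbed by the first, because $\lambda\le5B$. Otherwise the claim is trivial: $\Phi$ takes values in $[0,1]$, so $4R\le\kappa$ and $\mathrm{SubOpt}\le\kappa/2$.

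For maximum likelihood with $\alpha=0$, replace Lemma B.1 by Lemma D.3 and the inequality $\psi_\beta(x)\le x^2/(2\beta)$. ∎

## C Detailed Proof of Theorem 4.3

### C.1 The Corridor

Let $K=1+\lfloor\log_2(D/C)\rfloor$, so that $K\ge L/3$. Fix positive integers $k\le K$, $n\le H-1$ and $J$.

The actions are $\pm1$. At the initial state, action $-1$ leads to an absorbing state $\bot$. Action $+1$ leads to a uniform copy $j\in\{1,\dots,J\}$ and a uniform position $x\in\{1-n,\dots,k\}$. Within a copy, the dynamics are deterministic:

- **Queue** ($x<0$). Both actions lead to $x+1$.
- **Gate** ($x=0$). Action $+1$ leads to position $1$, and action $-1$ leads to position $k$.
- **Corridor** ($1\le x\le k$). Action $a$ leads to $x+a$ if this is in the corridor, and to $\bot$ otherwise.

Call a step *active* if $2\le h\le n+1$ and $x\in\{0,\dots,k\}$. The reward $g_j$ equals the action at active steps in copy $j$, and is zero elsewhere.

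The policy $\mu$ initially plays $+1$ with probability $4/C$, and is uniform afterwards. For $\theta\in\{\pm1\}^J$, the policy $\pi_\theta$ initially plays $+1$, plays $\theta_j$ at active steps of copy $j$, and is otherwise uniform.

**Lemma C.1.** *Let $\nu=n(k+1)/(n+k)$.*

1. *Each $\pi_\theta$ is $(C,D)$-covered.*
2. *The sum of $g_j$ over any time interval has absolute value at most $k+1$.*
3. *$\mathbb E_\mu g_j=0$ and $\mathbb E_\mu g_j^2=4\nu/(CJ)$.*
4. *$V_{g_j}^{\pi_\theta}=\theta_j\nu/J$, and every policy, even a history-dependent one, has $|V_{g_j}^\pi|\le\nu/J$.*
5. *If $J=1$ and $n=k^2$, then $\nu=k$ and $\mathcal E_0(g_1)\le24/C$.*

*Proof.* Each action maps $\{0,\dots,k\}$ bijectively onto $\{1,\dots,k\}\cup\{\bot\}$, and the queue refills the gate. Condition on entering a given copy. By induction, each position in $\{0,\dots,k\}$ has probability $1/(n+k)$ at each of the steps $2,\dots,n+1$, under both $\mu$ and $\pi_\theta$. The two conditional state laws agree at every step, and the expected number of active steps is $\nu$.

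(1) The state ratios are at most $C/4$, and the action ratios after the first step are at most $2$. The policy $\pi_\theta$ has at most $k+1$ active steps. Its trajectory ratio is thus at most $2^{k+1}C/4\le D$.

(2) Regard the gate as position $0$ when the action is $+1$, and as position $k+1$ when it is $-1$. A sum of rewards is then a displacement within $\{0,\dots,k+1\}$.

(3) Under $\mu$, the rewards are martingale differences whose squares count the active steps in copy $j$.

(4) From each initial position, the constant action $\theta_j$ maximizes $\theta_j$ times the displacement. It gains one at every active step.

(5) Condition on entering. The probability of starting in the corridor is $k/(n+k)=1/(k+1)$. The probability of being in it when step $n+1$ ends is the same. Outside these two events, the trajectory passes the gate and exits, so $|g_1|\in\{0,k+1\}$ and $|g_1|=g_1^2/(k+1)$. The conditional mean of $|g_1|$ is therefore at most $2+k/(k+1)\le3$. Hence $\mathcal E_0(g_1)\le2\,\mathbb E_\mu|g_1|\le24/C$. ∎

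### C.2 Penalty Threshold

*Proof of Theorem 4.3(a).* Take $J=1$, $k=\min\{K,\lfloor\sqrt{H-1}\rfloor\}$ and $n=k^2$. Then $Ck\ge\Lambda/3$. Let $r^\star=g_1/(k+1)$ and $\mathcal R=\{\pm r^\star\}$. By Lemma C.1,

$$G(\pi^\star,r^\star)=\frac k{k+1}\ge\frac12,\qquad \mathcal E_0(r^\star)\le\frac{72}\Lambda.$$

Apply Lemma B.2 with $r=-r^\star$. Since $0\le\psi_\beta(x)\le|x|$,

$$G(\pi^t,r^t)\le\mathcal L(\pi^t,f^t)\le-G(\pi^t,r^\star)+2\lambda\mathcal E_0(r^\star)+\epsilon_N.$$

By Lemma D.2 with comparator $\mu$, the left side averages to at least $-\epsilon_T$. Therefore

$$G(\hat\pi,r^\star)\le144\lambda/\Lambda+\epsilon_T+\epsilon_N\le1/4+\epsilon_T+\epsilon_N.$$

Subtracting this from $G(\pi^\star,r^\star)$ proves the claim. ∎

### C.3 Minimax Bound

*Proof of Theorem 4.3(b).* We prove the two terms separately. Choosing the harder instance gives their sum up to a factor of two.

**Statistical term.** Take $n=k=\min\{K,H-1\}$, so that $\nu=(k+1)/2$ and $C\nu\ge B/6$. Let $\mathcal R$ consist of the rewards

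$$r_\theta=\gamma\sum_j\theta_jg_j,\qquad \gamma=\min\Big\{\frac1{k+1},\sqrt{\frac{CJ}{8M\nu}}\Big\}.$$

By Lemma C.1, $\pi_\theta$ is optimal for $r_\theta$. With $\hat x_j=JV_{g_j}^{\hat\pi}/\nu\in[-1,1]$,

$$\mathrm{SubOpt}=\frac{\gamma\nu}J\sum_j(1-\theta_j\hat x_j)\in[0,2\gamma\nu].$$

Bernoulli laws with logits $a$ and $b$ have KL divergence at most $(a-b)^2/8$. If $\theta$ and $\theta'$ differ only in coordinate $j$, the divergence between their data laws is thus at most

$$\frac M8\cdot4\gamma^2\cdot2\,\mathbb E_\mu g_j^2=\frac{4M\gamma^2\nu}{CJ}\le\frac12.$$

Unlabeled data contribute nothing, since their law does not depend on $\theta$.

By Pinsker's inequality, the two means of $\hat x_j$ differ by at most one. For uniform $\theta$, this gives $\mathbb E[1-\theta_j\hat x_j]\ge1/2$. Some $\theta$ therefore has $\mathbb E\,\mathrm{SubOpt}\ge\gamma\nu/2$. For that $\theta$, we have $\mathrm{SubOpt}\ge\gamma\nu/4$ with probability at least $1/7$. Finally,

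$$\gamma\nu\ge\min\big\{1/2,\sqrt{BJ/(48M)}\big\}.$$

**Corruption term.** Let $\alpha>0$. Use the MDP of Section C.2 with the two rewards $\pm\gamma g_1$, where $\gamma=\min\{1/(k+1),\alpha C/48\}$.

Couple the two datasets by sharing the trajectories and coupling each label maximally. Since $\Phi$ is $1/4$-Lipschitz, a given label differs with probability at most $\gamma\mathcal E_0(g_1)/2\le\alpha/4$. By Markov's inequality, at most $\alpha M$ labels differ with probability at least $3/4$.

Under $+\gamma g_1$, the adversary samples the coupled labels and substitutes them whenever its budget allows. Under $-\gamma g_1$, it does nothing. With shared internal randomness, the learner returns the same policy in both cases with probability at least $3/4$.

The two sub-optimalities of any policy sum to $2\gamma k$. In one of the two cases, with probability at least $3/8$,

$$\mathrm{SubOpt}\ge\gamma k\ge\min\{1/2,\ \alpha\Lambda/144\}.\qquad∎$$

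## D Supporting Lemmas

**Lemma D.1 (Carleson embedding; classical).** *On a finite probability space, let $x_h,y_h\ge0$ be $\mathcal H_h$-measurable, with $\mathbb E[\sum_{j\ge h}x_j^2\mid\mathcal H_h]\le B$ for all $h$. Then*

$$\mathbb E\Big(\sum_hx_hy_h\Big)^2\le4B\,\mathbb E\sum_hy_h^2.$$

*Proof.* Let $Z=\sum_hx_hy_h$, $Z_h=\mathbb E[Z\mid\mathcal H_h]$ and $Y_h=\max_{j\le h}Z_j^2$, with $Y_0=0$. Summation by parts and Doob's inequality give

$$\mathbb E\sum_hx_h^2Z_h^2\le\mathbb E\sum_j(Y_j-Y_{j-1})\sum_{h\ge j}x_h^2\le B\,\mathbb EY_H\le4B\,\mathbb EZ^2.$$

By Cauchy–Schwarz,

$$\mathbb EZ^2=\mathbb E\sum_hx_hy_hZ_h\le\big(4B\,\mathbb EZ^2\big)^{1/2}\Big(\mathbb E\sum_hy_h^2\Big)^{1/2}.$$

Rearranging proves the lemma. ∎

**Lemma D.2 (Policy update; cf. Kang & Oh, 2025, Lemma D.3).** *For every policy $\pi$, we have $\frac1T\sum_t(V_{r^t}^\pi-V_{r^t}^{\pi^t})\le\epsilon_T$.*

*Proof.* Since $f^t=Q_{r^t}^{\pi^t}$, the performance difference lemma (Kakade & Langford, 2002) gives

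$$V_{r^t}^\pi-V_{r^t}^{\pi^t}=\sum_h\mathbb E_\pi\big\langle f_h^t(s_h,\cdot),\,\pi_h(\cdot|s_h)-\pi_h^t(\cdot|s_h)\big\rangle.$$

At each state, exponential weights with gains in $[-R,R]$ has regret at most $\log|\mathcal A|/\eta+\eta R^2T/2=R\sqrt{2T\log|\mathcal A|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Sum over $h$ and divide by $T$. ∎

**Lemma D.3 (Zhan et al., 2024, Lemmas 2 and 3; restated in Kang & Oh, 2025, Lemmas E.2 and E.3).** *Under Assumptions 1 and 2, maximum likelihood on clean data satisfies each of the following with probability at least $1-\delta'$:*

$$\mathbb E_{\mu,\mu}(\Delta\hat r-\Delta r^\star)^2\le\frac{c\kappa^2\log(|\mathcal R|/\delta')}M,$$

$$\max_h\mathbb E_\mu\|\hat P_h(\cdot|s_h,a_h)-P_h^\star(\cdot|s_h,a_h)\|_1^2\le\frac{c\log(H|\mathcal P|/\delta')}N.$$
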